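# Value-Oblivious Secretaries with Correlated Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the value-oblivious secretary problem with advice, an algorithm sees the relative ranks of $N$ randomly ordered candidates and an untrusted prediction of the best one's position. The optimal consistency–robustness trade-off is known for one choice, when a wrong prediction is independent of the order. We extend it to correlated predictions and to several choices. For one choice, require robustness $r$ against independent predictions and robustness $\rho\le r$ against predictions chosen with knowledge of the whole order. As $N\to\infty$, the optimal consistency is
$$r+(1-e\rho)\exp\!\Big(W_0\Big(-\frac{r-\rho}{1-e\rho}\Big)\Big).$$
A deterministic algorithm attains this value, and no randomized algorithm exceeds it. For every fixed number of choices, we also determine the limiting trade-off for independent predictions and for predictions that depend only on the best candidate's position.

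## 1 INTRODUCTION

A learning-augmented algorithm is judged by its performance under a correct prediction (consistency) and under an arbitrary one (robustness). When the input is random, robustness depends on how much a wrong prediction may know about that input. A predictor that is informative when right may well remain correlated with the input when wrong.

We study this issue in the value-oblivious secretary problem [7], with the position advice introduced by NourMohammadi, Cao, Sun and Tan [8, 9]. For a robustness target $r=1/(\lambda e)$, the equation $x\ln(1/x)=r$ has roots $\beta_-(r)=e^{W_{-1}(-r)}$ and $\beta(r)=e^{W_0(-r)}$, where $W$ is the Lambert function. Their deterministic algorithm D-WNA has limiting consistency $r+\beta(r)-\beta_-(r)$, and their randomized algorithm recovers part of the last term. They also extend their approach to several choices. Balkanski, Chatzitheodorou, Gkatzelis and Yang [2] then found the optimal one-choice trade-off for every $N$, with limit $r+\beta(r)$. In these results, robustness refers to a prediction fixed independently of the order. Other work considers advice with a known joint law [5] and stochastic timing signals [6].

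We go beyond the frontier of [2] in three ways.

- **Predictions that know the order.** For one choice, we determine the limiting trade-off among consistency, ordinary robustness, and robustness against an adversary who sees the whole order (Theorem 2.4). The limit found in [2] is the case $\rho=0$. The trade-off between the first and third criteria alone is found exactly for every $N\ge3$ (Theorem 2.3).
- **Stronger guarantees at the same limiting values.** Our one-choice algorithm is deterministic. It keeps robustness $r$ when the prediction depends arbitrarily on the best candidate's position, and it keeps its consistency under errors of $o(N)$ positions.
- **Several choices.** For every fixed $K$, we determine the limiting trade-off with $K$ choices, both in the original model and for predictions that depend on the best candidate's position (Theorem 2.5).

Our upper bounds use the acceptance-probability variables of Buchbinder, Jain and Singh [4], in the history-indexed form of [2]. The main new step splits an arbitrary algorithm into a part that ignores the advice and a part that starts to use it at a stopping time. For several choices we also use Alaei's greedy "magician" rule [1], and we draw random bits from the arrival order, an idea studied in [3].

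## 2 ALGORITHMIC APPROACH

Let $N\ge3$. The relative ranks $\xi_1,\dots,\xi_N$ are independent, and $\xi_i$ is uniform on $[i]$. Position $i$ is a *record* if $\xi_i=1$. The last record $T$ is the best candidate, and an algorithm *succeeds* if it accepts $T$. For $1\le t\le u$, the interval $(t,u]$ has no record with probability $t/u$. Given $T=i$, the ranks before $i$ keep their distribution.

The rule WNA$(t)$ accepts the first record after position $t$. It succeeds with probability
$$f(t)=\frac{tH_t}{N},\qquad H_t=\sum_{i=t}^{N-1}\frac1i .$$
Let $m\ge 1$ be least with $H_{m+1}\le1$, and put $s=f(m)$. No algorithm without advice succeeds with probability above $s$, and both $s$ and $m/N$ tend to $1/e$ [7]. Since $Ns=mH_m=1+mH_{m+1}$ and $H_m>1$,
$$m\le Ns\le m+1.\tag{1}$$

The algorithm receives a prediction $p\in[N]$ at the start. Its *consistency* is its success probability when $p=T$. Its *robustness* is its least success probability against an adversary who knows the algorithm but not its coins. The adversary is

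- *oblivious* if $p$ is a constant, as in [2, 8];
- *position-aware* if $p$ is any function of $T$;
- *order-aware* if $p$ is any function of $(\xi_1,\dots,\xi_N)$.

We also allow *$\ell$-lists*, where the advice is a set $P$ of at most $\ell$ positions. Consistency is then the worst case over maps $T\mapsto P(T)$ with $T\in P(T)$. A prediction with error at most $d$ gives a $(2d+1)$-list.

A tuple of guarantees is *attainable* if some sequence of algorithms, one for each $N$, meets each guarantee up to $o(1)$. There is one choice until Section 2.3, except in Lemma 2.2.

### 2.1 Deterministic Algorithm

The algorithm uses the window $(q,m]$ to decide whether to consult the advice. If the window contains no record, it follows the classical rule. Otherwise it waits longer and makes an exception for the predicted position.

> **Algorithm 1** Wait, Check and Accept
>
> **Input:** prediction $p$; integers $1\le q\le m\le b\le N$.
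>
> Accept the first record $i>q$ that satisfies at least one of:
>
> (a) $i=p$;
>
> (b) $i>b$;
>
> (c) $i>m$, and $(q,m]$ contains no record.

**Theorem 2.1.** *Let $\gamma=q/m$. Algorithm 1 has*

- *consistency $\gamma s+(1-\gamma)\big(f(b)+b/N\big)$;*
- *position-aware robustness at least $\gamma s+(1-\gamma)f(b)-1/q$;*
- *order-aware robustness at least $\gamma s$.*

*With an $\ell$-list, replace (a) by $i\in P$. The consistency then falls by at most $\ell/q$, and $\ell/q$ replaces $1/q$ in the second bound.*

*Proof.* Let $E$ be the event that $(q,m]$ has no record. It has probability $\gamma$ and is independent of the ranks after $m$. On $E$ the algorithm coincides with WNA$(m)$, whatever the advice. This proves the third bound.

Suppose $p=T$ and $E$ fails. Then $T>q$ and (c) never applies, so the algorithm succeeds exactly when at most one record follows $b$. This has probability $b/N+f(b)$, which gives the consistency.

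With (a) deleted, the algorithm succeeds with probability $\gamma s+(1-\gamma)f(b)$. Now fix a position-aware adversary and condition on $T=i$, which fixes the advice. Clause (a) can cause an acceptance before $i$ only if an advised position in $(q,i)$ is a record. This has probability at most $\ell/q$, where $\ell=1$ for a single prediction. The same estimate bounds the loss of consistency for a list containing $T$. ∎

### 2.2 Randomized Algorithms

We now show that randomization cannot improve on Algorithm 1 in the limit.

**Core Idea.** An order-aware adversary can choose the worst prediction separately for each order. Only the acceptance probability shared by all predictions therefore counts toward robustness against it. The remaining probability can be spent only after the shared part has given it up for every possible future. We bound how much can be given up by comparison with the classical problem.

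We first solve an auxiliary problem, for any number $K$ of choices. For a rule $S$ without advice, let $R(S)$ be the probability that its picks include $T$. Let $a_i(S)$ be the probability that it still has a pick on reaching position $i$. Given weights $\nu_i\ge0$, consider
$$\max_S\ R(S)+\sum_{i=1}^N\nu_i\,a_i(S).\tag{2}$$
Let $V_j(i)$ be the optimal value collected from positions $i+1,\dots,N$ with $j$ picks left. Thus $V_0=0$. Put $\Delta_j=V_j-V_{j-1}$, and for $i\in[N]$ define
$$Y_1(i)=\sum_{l=i+1}^N\frac{1+N\nu_l}{l-1},\qquad Y_j(i)=\sum_{l=i+1}^N\frac{\min\{1,Y_{j-1}(l)\}}{l-1}\quad(j\ge2).$$
Let $t_j$ be the largest $i$ with $Y_j(i)\ge1$, or $0$ if there is none.

**Lemma 2.2.** *Problem (2) is solved by the threshold rule that, with $j$ picks left, accepts a record $i$ exactly when $i>t_j$. Moreover,*
$$\Delta_j(i)=iY_j(i)/N\quad(i\ge\max\{t_j,1\}),\qquad \Delta_j(i-1)=\Delta_j(i)+\nu_i\mathbf 1_{j=1}\quad(1\le i\le t_j).$$

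*Proof.* A record at $i$ is the best candidate with probability $i/N$, and picking a non-record is useless. Hence $V_j(N)=0$ and, for $j\ge1$,
$$V_j(i-1)=\nu_i+V_j(i)+\tfrac1i\big(i/N-\Delta_j(i)\big)^+ .$$
Set $\Delta_0=\infty$. If $\Delta_j(i)\le\Delta_{j-1}(i)$, subtraction gives
$$\Delta_j(i-1)=\nu_i\mathbf 1_{j=1}+\big(1-\tfrac1i\big)\Delta_j(i)+\tfrac1i\operatorname{median}\{\Delta_j(i),\,i/N,\,\Delta_{j-1}(i)\}.$$
By backward induction, $\Delta_j(i)$ is nonincreasing in both $j$ and $i$. Therefore $\Delta_j(i)<i/N$ holds exactly for $i$ above some $t'_j$, and accepting at those records is optimal.

For $i\le t'_j$, the median is $\Delta_j(i)$, which gives the second identity with $t'_j$ in place of $t_j$. For $i>\max\{t'_j,1\}$, multiply by $N/(i-1)$:
$$\frac{N\Delta_j(i-1)}{i-1}=\frac{N\Delta_j(i)}{i}+\frac{N\nu_i\mathbf 1_{j=1}+\min\{1,N\Delta_{j-1}(i)/i\}}{i-1}.$$
Induction on $j$ now shows that $N\Delta_j(i)/i=Y_j(i)$ for $i\ge\max\{t'_j,1\}$, and that both sides are at least $1$ for $1\le i\le t'_j$. In particular, $t'_j=t_j$. ∎

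**Theorem 2.3.** *Let $N\ge3$. Suppose a randomized one-choice algorithm has consistency at least $c$, oblivious robustness at least $r$, and order-aware robustness at least $\rho$. Then, for every integer $b$ with $m<b\le N$,*
$$(1-H_b)\,c+H_b\,r\ \le\ \rho+\frac bN\Big(1-\frac\rho s\Big).\tag{3}$$
*In particular, $c\le1-(1/s-1)\rho$. This last bound is attained for every $\rho\in[0,s]$.*

*Proof.* We have $0\le H_b\le1$, and by (1) the right side of (3) is nonincreasing in $\rho$. So we may take $c,r,\rho$ to be the algorithm's exact guarantees.

*Step 1: splitting the algorithm.* A *node* is a prefix $\sigma=(\xi_1,\dots,\xi_i)$ ending in a record, and $|\sigma|=i$. Write $\sigma_T$ for the last node of the random order. Let $x_p(\sigma)$ be the probability, over the coins, that the algorithm with prediction $p$ accepts position $|\sigma|$ on this prefix. Along any complete order, the values of $x_p$ sum to at most $1$. Put
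$$h(\sigma)=\min_p x_p(\sigma),\qquad d_p(\sigma)=x_p(\sigma)-h(\sigma).$$
Then $\rho=\mathbb E\,h(\sigma_T)$.

Let $L(\sigma)\le1$ be the largest sum of $h$ over all nodes of a complete order extending $\sigma$. The function $L$ is nonincreasing along each order. Considering an order that attains $L(\sigma)$ gives
$$\sum_{\sigma'\preceq\sigma}d_p(\sigma')\le1-L(\sigma)\qquad\text{for every }p.\tag{4}$$
Let $g(\sigma)\ge0$ be the drop in $L$ from the preceding node, with $g=1-L$ at the first node. The running sum of $g$ at $\sigma$ is $1-L(\sigma)$.

Draw $z$ uniformly from $(0,1)$, independently of the order. Let $\eta$ be the position of the first node where the running sum of $g$ reaches $z$. Define $\tau_p$ in the same way from $d_p$. Each is $\infty$ if no such node exists. These are stopping times given $z$, and (4) gives $\eta\le\tau_p$ for all $p$. Also,
$$c-\rho=\sum_p\Pr[\tau_p=p=T],\qquad r-\rho\le\Pr[\tau_p=T]\quad\text{for every }p.\tag{5}$$

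*Step 2: comparison with the classical problem.* Let $v(t)=\max\{s,t/N\}$. We claim that
$$\rho+\mathbb E[v(\eta);\ \eta<\infty]\le s.\tag{6}$$
Along any order, the sum of $h$ is at most $L(\sigma_T)$ and the sum of $g$ is $1-L(\sigma_T)$. So a rule without advice can *halt* at each node $\sigma$ with probability $h(\sigma)+g(\sigma)$.

On halting, let the rule accept with probability $h/(h+g)$. Otherwise, let it accept if $|\sigma|>m$ and run WNA$(m)$ if $|\sigma|\le m$. By (1), this second branch succeeds with conditional probability $v(|\sigma|)$. The rule's success probability is therefore the left side of (6), and it cannot exceed $s$.

*Step 3: the value after $\eta$.* Condition on $z$, on $\eta=t<\infty$, and on the ranks up to $t$. Write $\Pr'$ for the conditional probability. The later ranks keep their distribution. Put $D=1-H_b$ and $k=\max\{t,b\}$.

First let $p>k$. Apply Lemma 2.2 with $K=1$ and the single nonzero weight $\nu_p=D(p-1)/N$. Then $Y_1(i)=H_i+D\,\mathbf 1_{i<p}$, so $Y_1(b)=1$ and $t_1=b$. Hence $V_1(t)=b/N$ for $t\le b$, and $V_1(t)<t/N$ for $t>b$. Since $\Pr'[\tau_p=p=T]\le\Pr'[\tau_p\ge p]/N$, we obtain
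$$\Pr{}'[\tau_p=T]+D(p-1)\Pr{}'[\tau_p=p=T]\le\max\{t/N,V_1(t)\}=k/N.\tag{7}$$

Next let $b<p\le k$. Then $k=t>b$, and Lemma 2.2 with zero weights gives $\Pr'[\tau_p=T]\le k/N$.

Finally,
$$\sum_{p\le k}\Pr{}'[\tau_p=p=T]\le\Pr{}'[T\le k]=k/N.$$
Multiply this last bound by $D$, multiply the bound for each $p>b$ by $1/(p-1)$, and add. Since $\sum_{p>b}1/(p-1)=H_b=1-D$,
$$D\sum_p\Pr{}'[\tau_p=p=T]+\sum_{p>b}\frac{\Pr'[\tau_p=T]}{p-1}\ \le\ \frac kN\ \le\ \frac bN\cdot\frac{v(t)}s .$$
The last inequality uses $b/N\ge s$.

When $\eta=\infty$, every $\tau_p$ is infinite. Taking expectations and applying (5) and (6) therefore yields
$$D(c-\rho)+H_b(r-\rho)\le\frac bN\Big(1-\frac\rho s\Big),$$
which is (3).

The choice $b=N$ gives $c\le1-(1/s-1)\rho$. To attain it, run WNA$(m)$ with probability $\rho/s$ and otherwise accept position $p$. ∎

The guarantees in Theorem 2.1 meet (3) up to an additive $1/q$. Passing to the limit gives our main result. For $0\le\rho\le r\le1/e$, define
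$$\Gamma(r,\rho)=r+(1-e\rho)\,\beta\!\Big(\frac{r-\rho}{1-e\rho}\Big),\qquad\Gamma(1/e,1/e)=1/e .$$

**Theorem 2.4.** *Let $0\le\rho\le r\le1/e$. With one choice, consistency $c$, oblivious robustness $r$ and order-aware robustness $\rho$ are attainable together if and only if $c\le\Gamma(r,\rho)$. The deterministic Algorithm 1 attains $\Gamma(r,\rho)$, even when $r$ is required against position-aware adversaries and the advice is an $\ell$-list with $\ell=o(N)$.*

*Proof.* Write $\beta$ for $\beta\big((r-\rho)/(1-e\rho)\big)$, taking $\beta=1/e$ if $\rho=1/e$. Then $r-\rho=(1-e\rho)\beta\ln(1/\beta)$. Choose
$$q=\min\big\{m,\max\{\lceil e\rho m\rceil,\lceil\sqrt{\ell N}\rceil\}\big\},\qquad b=\max\{m,\lfloor\beta N\rfloor\}.$$
We have $\gamma\to e\rho$, $\ell/q\to0$ and $f(b)\to\beta\ln(1/\beta)$. The three bounds of Theorem 2.1 tend to $\Gamma(r,\rho)$, $r$ and $\rho$.

Conversely, fix $x\in(1/e,1]$ and apply (3) with $b=\lceil xN\rceil$. In the limit,
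$$(1+\ln x)(c-r)\le x(1-e\rho)-(r-\rho).$$
If $r<1/e$, take $x=\beta$. The right side becomes $(1-e\rho)\beta(1+\ln\beta)$, so $c\le\Gamma(r,\rho)$. If $r=1/e$, the right side is $(1-e\rho)(x-1/e)$. Dividing by $1+\ln x$ and letting $x\downarrow1/e$ gives $c-r\le(1-e\rho)/e$. ∎

Two special cases are $\Gamma(1/e,\rho)=2/e-\rho$ and $\Gamma(r,r)=1-(e-1)r$.

The function $\Gamma(\cdot,0)$ is concave, because $\beta$ is the inverse of a decreasing concave function. For $\rho<1/e$, write $r$ as the convex combination of $1/e$ and $(r-\rho)/(1-e\rho)$ with weights $e\rho$ and $1-e\rho$. This gives
$$\Gamma(r,\rho)\le\Gamma(r,0)-\rho .$$
Thus, for $r>0$, every algorithm that approaches the frontier of [2] has vanishing order-aware robustness.

Theorem 2.4 also shows that D-WNA is not Pareto-optimal among *all* deterministic algorithms, as [8, Theorem 2.1] states. For fixed $\lambda>1$ and large $N$, run Algorithm 1 with $\rho=0$ and a target slightly above $r=1/(\lambda e)$. It is $r$-robust and gains almost $\beta_-(r)$ in consistency. (We read the argument of $W_0$ in [8] as $-1/(\lambda e)$.)

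### 2.3 Multiple Choices

The algorithm may now accept up to $K$ candidates, and it succeeds if $T$ is among them. For a finite measure $\nu$ on $(0,1]$, define
$$y_1(x)=\ln\frac1x+\int_{(x,1]}\frac{\nu(du)}u,\qquad y_j(x)=\int_x^1\min\{1,y_{j-1}(u)\}\,\frac{du}u\quad(j\ge2).$$
For $j\ge2$, the function $y_j$ is continuous and decreases strictly from $\infty$ to $0$. Let $x_j$ solve $y_j(x_j)=1$, and put
$$\Phi_K(\nu)=\max_{0<x\le1}\Big\{x\ln\frac1x+\int\min\{1,x/u\}\,\nu(du)\Big\}+\sum_{j=2}^Kx_j .$$
The number $s_K=\Phi_K(0)$ is the limiting optimum without advice [7]. For a probability measure $\mu$, set
$$F_K(\mu,r)=\inf_{\theta>0}\frac{\Phi_K(\theta\mu)-r}{\theta}.$$
We need only the uniform measure $U$ and the point masses $\delta_\alpha$.

**Theorem 2.5.** *Fix $K\ge1$ and $0\le r\le s_K$. The largest consistency attainable by randomized $K$-choice algorithms is*

1. *$\int_0^1F_K(\delta_\alpha,r)\,d\alpha$, under oblivious robustness $r$;*
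2. *$F_K(U,r)$, under position-aware robustness $r$.*

*Deterministic algorithms attain both values. In the second case they do so even with $\ell$-lists, for $\ell=o(N)$.*

The proof uses two lemmas. For a probability vector $\mu^N$ on $[N]$, let
$$F^N(\mu^N,r)=\max\Big\{\sum_i\mu^N_i\,a_i(S):R(S)\ge r\Big\},$$
where $S$ ranges over randomized $K$-choice rules without advice. Let $U^N$ be the uniform vector.

**Lemma 2.6.** *Fix $0\le r<s_K$. Then $F^N(U^N,r)\to F_K(U,r)$, and $F^N(\delta_{\lceil\alpha N\rceil},r)\to F_K(\delta_\alpha,r)$ for each $\alpha\in(0,1]$. For all large $N$ and every $\mu^N$, the maximum is attained by a mixture of two threshold rules. Their thresholds are at least $\varepsilon_KN$, for a constant $\varepsilon_K>0$.*

*Proof.* Let $(\mu^N,\mu)$ be either pair in the statement. Apply Lemma 2.2 with weights $\theta\mu^N$, where $\theta\ge0$. The value of (2) is $\Phi^N(\theta)=\sum_{j\le K}\Delta_j(0)$.

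The term $\Delta_1(0)$ is the value of the one-choice problem, which is solved by a threshold $t\ge m$. The rule WNA$(t)$ has $a_i=1$ for $i\le t$ and $a_i=t/(i-1)$ for $i>t$. Its objective converges uniformly for $t/N$ bounded away from $0$. Hence $\Delta_1(0)$ tends to the maximum in the definition of $\Phi_K(\theta\mu)$.

Next, $Y_1(\lceil xN\rceil)\to y_1(x)$ except at possibly one point. By induction and bounded convergence, $Y_j(\lceil xN\rceil)\to y_j(x)$ for $j\ge2$ and all $x>0$. Monotonicity then gives $t_j/N\to x_j$. Since $1\le Y_j(t_j)<1+1/t_j$, we get
$$\Delta_j(0)=t_jY_j(t_j)/N\to x_j\qquad(j\ge2).$$
Thus $\Phi^N(\theta)\to\Phi_K(\theta\mu)$.

For $\kappa\ge0$, put
$$\Psi_N(\kappa)=\max_S\Big\{\sum_i\mu_i^Na_i(S)+\kappa R(S)\Big\},$$
which equals $\kappa\Phi^N(1/\kappa)$ when $\kappa>0$. For large $N$ the constraint $R(S)\ge r$ is feasible, and linear programming duality gives
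$$F^N(\mu^N,r)=\min_{\kappa\ge0}\{\Psi_N(\kappa)-\kappa r\}.$$
The functions $\Psi_N$ are $1$-Lipschitz, so they converge uniformly on compact sets. The minimizers stay bounded, because the minimum is at most $1$ while $\Psi_N(\kappa)-\kappa r\ge\kappa(\Phi^N(0)-r)$. This proves both limits.

For any $\mu^N$, the pairs $\big(R(S),\sum_i\mu^N_ia_i(S)\big)$ form a polygon. Each Pareto-optimal vertex uniquely maximizes (2) for some $\theta>0$, so it comes from a rule of Lemma 2.2. The constrained optimum can be taken on a segment between two such vertices. Finally, every $Y_j$ is nondecreasing in the weights. Each threshold is therefore at least its value for zero weights, which is linear in $N$. ∎

The next lemma removes the dependence on the prediction. It applies the greedy rule of Alaei [1].

**Lemma 2.7.** *If a $K$-choice algorithm has consistency $c$ and position-aware robustness $r$, then $c\le F^N(U^N,r)$.*

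*Proof.* We may assume that only records are accepted. Let $A_p$ be the algorithm with prediction $p$, and put
$$x_i^p=\Pr[A_p\text{ accepts }i\mid\xi_i=1],\qquad h_i=\min_px_i^p .$$
Conditioning on $T=i$ instead gives the same probability. Hence $c=\frac1N\sum_px_p^p$ and $r=\frac1N\sum_ih_i$.

For any rule, let $Z_i$ be its number of picks up to position $i$, and let $Q_j(i)=\mathbb E(Z_i-j)^+$. Since $Z_{i-1}$ is independent of $\xi_i$, each $A_p$ satisfies
$$Q_j(i)\ \ge\ Q_j(i-1)+\tfrac1i\big(h_i-\Pr[Z_{i-1}<j]\big)^+.\tag{8}$$
Here $\Pr[Z_{i-1}<j]$ is $0$ for $j=0$, and is $1-Q_{j-1}(i-1)+Q_j(i-1)$ for $j\ge1$. The right side of (8) is therefore nondecreasing in both $Q_j(i-1)$ and $Q_{j-1}(i-1)$.

Define a rule $G$ without advice, for now with no limit on picks. It accepts a record at $i$ when its own count $Z_{i-1}$ lies in the lowest $h_i$-fraction of its distribution, breaking ties at random. It accepts with conditional probability exactly $h_i$, so $R(G)=r$, and it satisfies (8) with equality.

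By induction on $i$, we have $Q_j^G(i)\le Q_j^{A_p}(i)$ for all $i,j,p$. Taking $j=K$ shows that $G$ never exceeds $K$ picks. Taking $j=K-1$ gives
$$a_p(G)=1-Q_{K-1}^G(p-1)\ \ge\ 1-Q_{K-1}^{A_p}(p-1)=a_p(A_p)\ \ge\ x_p^p .$$
Averaging over $p$ completes the proof. ∎

*Proof of Theorem 2.5.* We start with the upper bounds. Take $0\le r'<r$, or $r'=0$ if $r=0$. For large $N$, the algorithm has robustness at least $r'$.

In the oblivious case, each $A_p$ is a rule without advice with $R(A_p)\ge r'$. So the consistency is at most
$$\frac1N\sum_pa_p(A_p)\le\frac1N\sum_pF^N(\delta_p,r').$$
By Lemma 2.6 and bounded convergence, this tends to $\int_0^1F_K(\delta_\alpha,r')\,d\alpha$. In the position-aware case, Lemmas 2.7 and 2.6 give the limiting bound $F_K(U,r')$.

Now let $r'\uparrow r$. The function $F_K(\mu,\cdot)$ is a nonincreasing infimum of affine functions, so it is left-continuous. It lies in $[0,1]$, so the limit also passes through the integral.

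For the algorithms, first suppose $r<s_K$. Take the mixture $S$ of Lemma 2.6, using $\mu^N=\delta_p$ and $\ell=1$ in the oblivious case, and $\mu^N=U^N$ in the position-aware case. Put $q=\lceil\sqrt{\ell N}\rceil$. For large $N$, both rules in $S$ ignore the first $q$ candidates. Proceed as follows.

1. Reject the first $q$ candidates. Use their relative order to select one of the two rules, rounding the mixing probability to a multiple of $1/q!$.
2. Simulate the selected rule. While picks remain, accept every candidate it accepts, and also every record at an advised position after $q$.

This algorithm is deterministic. Condition on $T=i>q$, which fixes the advice. The order used in step 1 is uniform and independent of the later relative ranks.

With probability at least $1-\ell/q$, no advised position in $(q,i)$ is a record. In that event, the algorithm's picks before $i$ are exactly the simulated picks. It then accepts $i$ whenever the simulated rule does. If $i$ is advised, it accepts $i$ whenever the simulated rule has a pick left.

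The robustness is therefore at least $r-\ell/q-1/q!$. The consistency is at least $\frac1N\sum_pF^N(\delta_p,r)$ in the first case, or $F^N(U^N,r)$ in the second, minus $q/N+\ell/q+1/q!$. All error terms vanish, and Lemma 2.6 gives the claimed limits. For $r=s_K$, let the target increase to $s_K$ sufficiently slowly with $N$. ∎

For $K=1$, Theorem 2.4 shows that both values equal $r+\beta(r)$. For $K=2$, the position-aware frontier also has a closed form. With $w=1/(1+\theta)$, the recursion gives
$$\Phi_2(\theta U)=\frac{e^{-w}}{w}+e^{-1-w/2}.$$
This is convex in $\theta$, being a limit of maxima of affine functions. Its tangent lines have intercept $r$ and slope $c$, where
$$r=we^{-w}+\Big(1-\frac w2+\frac{w^2}2\Big)e^{-1-w/2},\qquad c=(1+w)e^{-w}+\frac{w^2}2e^{-1-w/2},\qquad 0<w\le1.$$
At $w=1$, two choices retain the full classical guarantee $e^{-1}+e^{-3/2}\approx0.591$ and reach consistency $2e^{-1}+\frac12e^{-3/2}\approx0.847$.

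We have not determined the trade-off for $K\ge2$ against an order-aware adversary, or for lists of size proportional to $N$.
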